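\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tR}{\widetilde R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{De Finetti's Poissonian Dividend Control Problem with Surplus-Dependent Decision Rates: Sharp Conditions for Barrier Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dividend and capital injection problem for a spectrally positive Markov additive process (MAP) when dividend decisions arrive at a bounded, continuous and positive rate $\gamma(x)$ that depends on the controlled surplus $x$. Bo, Wang and Yan proved that a regime-modulated double barrier strategy is optimal when $\gamma$ is constant. We show that this conclusion holds for every such MAP if and only if $x\gamma(x)$ is concave. For every other rate, including every non-constant non-decreasing one, we construct a two-regime model in which all barrier strategies are strictly suboptimal from every initial state. With one regime the answer is different. Barrier strategies are optimal for all spectrally positive L\'evy processes with finite mean and all rates with elasticity in $[\alpha,\beta]$, where $\alpha\le0\le\beta$, if and only if $\beta=0$ or $[\alpha,\beta]\subset[0,1]$. Finally, for rates arbitrarily close to a constant, an example with two Brownian regimes has arbitrarily many optimal dividend bands.
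\end{abstract}

\section{Introduction}

The dividend problem of \cite{DF57} asks how much of its surplus a company should distribute, and when. In the bail-out version, the shareholders must also cover every deficit at a proportional cost. Since a board does not sit continuously, many works allow dividends only at the arrival times of a Poisson or renewal process.

Without capital injection, this restriction leads in general to band strategies (see \cite{ABT11}). With capital injection, barrier strategies have been proved optimal for spectrally positive L\'evy processes (SPLPs) in \cite{PY17}, for spectrally negative ones in \cite{NPYY18}, and for two-sided ones in \cite{MNP25}. Under regime switching, \cite{MMNP23} treat spectrally negative Markov additive processes (MAPs), and \cite{BWY23} treat spectrally positive ones. The most general result known to us is that of \cite{Noba26}, who allows a general modulating process and renewal decision times.

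In all these works the decision times are independent of the surplus. This assumption matters because it makes the set of admissible strategies convex, so that the value function is concave, as in \cite{KS08}. On the other hand, it is natural to expect that a board discusses dividends more often when cash has accumulated. A payment then changes the law of future decision times, and the average of two admissible strategies need not be admissible.

State-dependent Poisson rates have been studied in optimal stopping. \cite{Hobson21} gives sufficient conditions for monotonicity and convexity of the value of stopping a diffusion. They are expressed through the payoff multiplied by $\gamma/(r+\gamma)$, where $r$ is the discount rate, and this factor also appears in our example. In his problem the state, and hence the rate, is uncontrolled. For absolutely continuous dividends in a Brownian model, \cite{LR24} work with a concave bound on the payout rate. Our function $x\gamma(x)$, the mean payout rate when the whole surplus is paid at each decision, plays a comparable role.

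In this paper we determine how far Theorem 2.1 of \cite{BWY23} extends to a bounded, continuous and positive decision rate $\gamma(x)$. It extends exactly when $x\gamma(x)$ is concave. Thus it fails for some MAP whenever $\gamma$ is non-decreasing and not constant. This failure can be due entirely to regime switching. For a single SPLP, a barrier is optimal whenever $\gamma$ is non-increasing, and whenever $\gamma$ is non-decreasing with $\gamma(x)/x$ non-increasing. Among conditions that bound the elasticity $x\gamma'(x)/\gamma(x)$ by constants, neither can be relaxed. In particular, no two-sided bound around zero is sufficient, however small.

The positive result for one regime does not rely on concavity, which can fail. We bound the gain from an immediate decision and use the absence of downward jumps to show that the value minus the surplus is unimodal. The matching counterexamples use lattice jumps, on many scales in the two-sided case. For two regimes, we use the downward jump at a switching time to turn any lack of concavity in one regime into a second dividend band in the other.

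Section~\ref{sec:model} states the problem and the two theorems. Section~\ref{sec:aux} studies an auxiliary problem with minimal capital injection. The theorems are proved in Sections~\ref{sec:map} and~\ref{sec:levy}, and Section~\ref{sec:ex} contains the example. Two technical proofs are given in Appendix~\ref{app}.

\section{Problem Formulation and Main Results}\label{sec:model}

Let $Y$ be a Markov chain on a finite set $I$ with generator $(\lambda_{ij})$. While $Y=i$, the process $X$ moves as a L\'evy process $X^i$ with finite mean and no downward jumps. When $Y$ switches from $i$ to $j$, $X$ jumps by an independent copy of an integrable random variable $J_{ij}\le0$. These ingredients are independent, and we call $(X,Y)$ a spectrally positive MAP. The model is \emph{standard} if $Y$ is irreducible and no $X^i$ has monotone paths. Our positive results hold for all models, and our final counterexamples are standard.

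A \emph{rate function} is a bounded continuous map $\gamma:\R_+\to(0,\infty)$, where $\R_+=[0,\infty)$. Let $N$ be a Poisson random measure on $(0,\infty)^2$ with Lebesgue intensity, independent of $(X,Y)$. We use the augmented filtration generated by $(X,Y)$ and $N$.

A strategy is a pair $(D,R)$ of adapted non-decreasing c\`adl\`ag processes with $D_{0-}=R_{0-}=0$. Its surplus is $U=X-D+R$. We call $t$ a \emph{decision time} if $N$ has an atom $(t,\theta)$ with $\theta\le\gamma(U_{t-})$. Given discount rates $r_i>0$, put $\Lambda_t=\int_0^tr_{Y_s}ds$. The strategy is admissible if $U\ge0$, $D$ increases only by jumps at decision times, and $\Ex_{x,i}\int_{[0,\infty)}e^{-\Lambda_t}dR_t<\infty$. For a unit injection cost $\phi>1$, the value function is
\begin{equation}\label{eq:V}
V(x,i):=\sup_{(D,R)}\Ex_{x,i}\left[\int_{[0,\infty)}e^{-\Lambda_t}d(D_t-\phi R_t)\right],\quad (x,i)\in\R_+\times I,
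\end{equation}
where the supremum is over admissible strategies. For constant $\gamma$, this is the problem of \cite{BWY23}.

For $b\in\R_+^I$, the \emph{barrier strategy} pays $(U_{t-}-b_{Y_t})^+$ at each decision time and injects the least capital that keeps $U\ge0$. Let $V_b$ be its performance function. We say that \emph{barrier strategies fail} if
\[
V_b(x,i)<V(x,i)\quad\text{for all }b\in\R_+^I\text{ and all }(x,i)\in\R_+\times I.
\]

\begin{theorem}\label{thm:map}
Let $\gamma$ be a rate function.
\begin{itemize}
\item[(i)] If $x\mapsto x\gamma(x)$ is concave, then for every spectrally positive MAP, all $r_i>0$ and all $\phi>1$, there is $b\in\R_+^I$ with $V_b=V$. Moreover, $b_i>0$ if $X^i$ is not a subordinator.
\item[(ii)] If $x\mapsto x\gamma(x)$ is not concave, then for every $r>0$ and $\phi>1$ there is a standard two-regime model with $r_1=r_2=r$ in which barrier strategies fail.
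\end{itemize}
\end{theorem}

For instance, with $\gamma_0,\gamma_1>0$, part (i) applies to $\gamma_0+\gamma_1/(1+x)$ and part (ii) to $\gamma_0+\gamma_1e^{-x}$. Concavity of $x\gamma(x)$ forces $\gamma$ to be non-increasing, so (ii) applies to every non-constant non-decreasing rate.

For $-\infty\le\alpha\le0\le\beta\le\infty$, let $\Gamma(\alpha,\beta)$ be the set of rate functions with elasticity in $[\alpha,\beta]$, in the sense that
\[
\alpha\le\frac{\log\gamma(z)-\log\gamma(y)}{\log z-\log y}\le\beta,\quad 0<y<z.
\]
The restriction $\alpha\le0\le\beta$ loses nothing, because $0<\gamma(0)<\infty$ would make the class empty otherwise.

\begin{theorem}\label{thm:levy}
Suppose that there is one regime, and fix $r>0$ and $\phi>1$.
\begin{itemize}
\item[(i)] If $\beta=0$, or if $\alpha=0$ and $\beta\le1$, then for every $\gamma\in\Gamma(\alpha,\beta)$ and every SPLP with finite mean there is $b\in\R_+$ with $V_b=V$.
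\item[(ii)] In all other cases, that is, if $\beta>1$ or $\alpha<0<\beta$, there are $\gamma\in\Gamma(\alpha,\beta)$ and a standard one-regime model in which barrier strategies fail.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:map} decides every individual rate function, whereas Theorem~\ref{thm:levy} decides every class $\Gamma(\alpha,\beta)$. The proofs proceed as follows.
\begin{itemize}
\item[(i)] Solve the problem with minimal injection by a fixed point argument, and call its value $v$.
\item[(ii)] For the positive results, show that $v(x,i)-x$ is unimodal and that additional injection does not help.
\item[(iii)] For the negative results, find a degenerate model in which $v(x,i)-x$ falls and later reaches a new record. This property survives a perturbation to a standard model.
\end{itemize}

\section{Auxiliary Control Problem}\label{sec:aux}

We use uniformization, a device that goes back in control theory to \cite{Lippman75}. Let $K:=\sup\gamma$, and let $(T_n,\theta_n)_{n\ge1}$ be the atoms of $N$ with $\theta_n\le K$, ordered in time. Almost surely $(X,Y)$ is continuous at every $T_n$. Put $\xi_t:=X_t-X_0$, $\underline\xi_t:=\inf_{s\le t}\xi_s$, $\xi^*_t:=\sup_{s\le t}|\xi_s|$, and
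\[
\tR^x_t:=(-x-\underline\xi_t)^+,\qquad \tU^x_t:=x+\xi_t+\tR^x_t\le x+2\xi_t^*.
\]
Our integrability assumptions give $\Ex_i\xi^*_t=O(1+t)$. For functions $f$ on $\R_+\times I$ of at most linear growth, define
\begin{align}
\G_0f(x,i)&:=\Ex_i\int_0^\infty e^{-\Lambda_t-Kt}f(\tU^x_t,Y_t)\,dt,\nonumber\\
\G f(x,i)&:=\Ex_i\int_0^\infty e^{-\Lambda_t-Kt}\left[f(\tU^x_t,Y_t)-\phi(K+r_{Y_t})\tR^x_t\right]dt,\label{eq:G}\\
\M f(x,i)&:=\sup_{0\le y\le x}\{x-y+f(y,i)\},\qquad \Hc f:=(K-\gamma)f+\gamma\M f.\nonumber
\end{align}
A \emph{rule} is a Borel function $d(x,i)\in[0,x]$. It defines the strategy that pays $d(U_{t-},Y_t)$ at decision times and injects minimally. Let $V_d$ be its performance function, and put
\[
\Hc_df(x,i):=(K-\gamma(x))f(x,i)+\gamma(x)\left[d(x,i)+f(x-d(x,i),i)\right].
\]
We write $\Hc_b$ when $d(x,i)=(x-b_i)^+$.

Let $\underline r:=\min_ir_i$, and choose constants
\[
m_0\ge2(K+\underline r)\max_i\Ex_i\int_0^\infty e^{-(K+\underline r)t}\xi_t^*\,dt,\qquad C>\frac{\phi m_0(K+\underline r)}{\underline r}.
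\]
With $w(x):=x+C$ and $\|f\|:=\sup_{x,i}|f(x,i)|/w(x)$, we have
\begin{equation}\label{eq:contr}
K\G_0w\le\varrho w,\qquad \varrho:=\frac{K(1+m_0/C)}{K+\underline r}<1.
\end{equation}

\begin{lemma}\label{lem:fix}
The operator $\G\Hc$ has a unique continuous fixed point $v$ of finite norm. It satisfies
\begin{equation}\label{eq:bounds}
-C\le v\le\varrho w,\qquad \|v-(\G\Hc)^n0\|\le\varrho^n.
\end{equation}
Every rule is admissible, $V_d=\G\Hc_dV_d$, and $v=\max_dV_d\le V$.
\end{lemma}

\begin{proof}
Since $w$ is increasing, $\Hc$ and $\Hc_d$ are $K$-Lipschitz in $\|\cdot\|$. By \eqref{eq:contr}, $\G\Hc$ and $\G\Hc_d$ are monotone $\varrho$-contractions on the continuous and the Borel functions of finite norm, respectively. If $-C\le f\le w$, then $-KC\le\Hc f\le Kw$, so
\[
-C\le-\frac{KC}{K+\underline r}-\phi m_0\le\G\Hc f\le\varrho w.
\]
This gives \eqref{eq:bounds}.

Under a rule, the discounted injection on $(T_n,T_{n+1}]$ has conditional mean at most $m_0e^{-\underline rT_n}$, where $T_0=0$. Hence the rule is admissible. By the strong Markov property and integration by parts, its expected reward on $[0,T_n]$ is $(\G\Hc_d)^n0$. Thus $V_d$ is the fixed point of $\G\Hc_d$. From $\Hc_dv\le\Hc v$ we get $V_d\le v$. Equality holds for the rule that pays down to the smallest maximizer in $\M v(x,i)$. This maximizer is monotone in $x$, hence Borel.
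\end{proof}

We say that a function $f$ has \emph{slope at most $c$} if $f(z)-f(y)\le c(z-y)$ for all $y\le z$.

\begin{lemma}\label{lem:G}
Let $f$ be continuous with finite norm, and let $f(\cdot,i)$ have slope at most $(K+r_i)\phi$ for each $i$. Then each $\G f(\cdot,i)$ has slope at most $\phi$. If $f$ is also concave (resp.\ non-decreasing) in $x$, so is $\G f$.
\end{lemma}

\begin{proof}
As a function of $x$, the bracket in \eqref{eq:G} is affine with slope $\phi(K+r_{Y_t})$ on $[0,-\underline\xi_t]$, and equals $f(x+\xi_t,Y_t)$ on $[-\underline\xi_t,\infty)$. The claims follow because $\int_0^\infty(K+r_{Y_t})e^{-\Lambda_t-Kt}dt=1$.
\end{proof}

Shareholders might inject capital merely to bring the next decision forward. The following condition excludes any gain from doing so. The proof is in Appendix~\ref{app}.

\begin{lemma}[Verification lemma]\label{lem:ver}
If $\Hc v(\cdot,i)$ has slope at most $(K+r_i)\phi$ for each $i$, then $V=v$.
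\end{lemma}

For $\varepsilon\in(0,1]$, the \emph{$\varepsilon$-perturbation} of a model adds $\varepsilon B$ to $X$, where $B$ is an independent Brownian motion. It also replaces $\lambda_{ij}$ by $\lambda_{ij}+\varepsilon$ and $J_{ij}$ by $J_{ij}-\varepsilon$ for $i\ne j$. The perturbed model is standard. Denote its fixed point by $v^\varepsilon$. The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:stab}
The constants $C$ and $\varrho$ can be chosen independently of $\varepsilon$, and $v^\varepsilon\to v$ locally uniformly as $\varepsilon\downarrow0$.
\end{lemma}

From now on, put
\[
g(x,i):=v(x,i)-x,\qquad \overline g(x,i):=\max_{y\le x}g(y,i),\qquad h:=\overline g-g=\M v-v.
\]
Thus $h$ is the gain from an immediate decision, and $\Hc v=Kv+\gamma h$. By \eqref{eq:bounds}, $g(x,i)\to-\infty$ as $x\to\infty$, so $g(\cdot,i)$ has a smallest global maximizer $b_i^*$. We say that the model has a \emph{dip} if
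\begin{equation}\label{eq:dip}
h(y,i)>0\quad\text{and}\quad g(z,i)>\overline g(y,i)\qquad\text{for some }i\in I\text{ and }y<z.
\end{equation}

\begin{proposition}\label{prop:dip}
(i) If there is no dip, then each $g(\cdot,i)$ is non-decreasing on $[0,b_i^*]$, and $V_{b^*}=v$.

(ii) If there is a dip, then barrier strategies fail in the $\varepsilon$-perturbation for all small $\varepsilon>0$.
\end{proposition}

\begin{proof}
(i) If $h(y,i)>0$ for some $y<b_i^*$, then \eqref{eq:dip} holds with $z=b_i^*$. Hence $h(\cdot,i)=0$ on $[0,b_i^*]$. It follows that $\Hc_{b^*}v=\Hc v$, and so $V_{b^*}=v$.

(ii) By Lemma~\ref{lem:stab}, the dip persists for small $\varepsilon$. We work in such a perturbed model and drop $\varepsilon$ from the notation. Fix $b$. If $b_i\ge y$, then $\Hc_bv(y,i)=Kv(y,i)<\Hc v(y,i)$. If $b_i<y$, then
\[
\Hc_bv(z,i)=Kv(z,i)+\gamma(z)\left[g(b_i,i)-g(z,i)\right]<Kv(z,i)\le\Hc v(z,i).
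\]
So the continuous function $\Hc v-\Hc_bv\ge0$ is positive on a non-empty open set.

For $t>0$, the law of $(\tU^x_t,Y_t)$ charges this set from every initial state. Indeed, all switching rates are positive. Given the other ingredients, $\tU_t^x$ is a continuous function of the Brownian path, which almost surely takes every positive value along linear paths, and Wiener measure has full support. Since $V_b\le v$, we obtain everywhere
\[
V-V_b\ge v-V_b=\G_0(\Hc v-\Hc_bV_b)\ge\G_0(\Hc v-\Hc_bv)>0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:map}}\label{sec:map}

We first show that a decision preserves concavity under the condition of part (i).

\begin{lemma}\label{lem:H}
Suppose that $x\gamma(x)$ is concave. If $f:\R_+\to\R$ is continuous and concave with slope at most $\phi$, then $\Hc f$ is concave with slope at most $K\phi$.
\end{lemma}

\begin{proof}
Fix $a\ge0$. On $(0,\infty)$, the function $x\gamma(x)$ is the infimum of its supporting lines $c_0+c_1x$. These have $c_0\ge0$, because $x\gamma(x)$ vanishes at $0$. Each function
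\[
(1-a/x)(c_0+c_1x)=c_0-ac_1+c_1x-ac_0/x
\]
is concave. Taking the infimum shows that $(x-a)\gamma(x)$ is concave on $[a,\infty)$. Therefore $(K-\gamma(x))(x-a)^+$ is convex on $[a,\infty)$. It is non-negative and vanishes on $[0,a]$, so it is convex and non-decreasing on $\R_+$.

The function $\M f$ has derivative $f'\vee1$ almost everywhere, so it is concave with slope at most $\phi$. The difference $\M f-f$ is convex and non-decreasing and vanishes at $0$. It is therefore a supremum of functions $c(x-a)^+$ with $a,c\ge0$. By the first paragraph, $(K-\gamma)(\M f-f)$ is convex and non-decreasing. The result follows from $\Hc f=K\M f-(K-\gamma)(\M f-f)$.
\end{proof}

Conversely, the condition is necessary for concavity, whatever the discount rate.

\begin{lemma}\label{lem:nonconc}
Suppose that $x\gamma(x)$ is not concave, and let $r>0$. There is a driftless compound Poisson process with exponential upward jumps whose one-regime function $v$ is not concave.
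\end{lemma}

\begin{proof}
Let the jumps arrive at rate $p>0$ and be distributed as an exponential variable $E$ with mean $1/\eta$. Conditioning on the first jump in $v=\G\Hc v$ gives
\begin{equation}\label{eq:cp}
(r+p)v(x)=\gamma(x)h(x)+p\,\Ex v(x+E).
\end{equation}
Suppose that $v$ is concave for all $p$ and $\eta$. Then $v$ is non-decreasing, since it is bounded below. As $h(0)=h(b^*)=0$, \eqref{eq:cp} and concavity give
\[
(r+p)\left(v(b^*)-v(0)\right)\le p\left(v(b^*)-v(0)\right).
\]
Since $v(b^*)-v(0)\ge b^*$, this forces $b^*=0$. Hence $0\le v'\le1$ and $h(x)=x-v(x)+v(0)$. Subtracting \eqref{eq:cp} at $0$ from \eqref{eq:cp} at $x$ yields
\[
v(x)-v(0)=\frac{x\gamma(x)+p\int_0^x\Ex v'(y+E)\,dy}{r+p+\gamma(x)}.
\]
The laws of $y+E$ and $E$ are at total variation distance $1-e^{-\eta y}$, so $|\Ex v'(y+E)-\Ex v'(E)|\le\eta y$. Let $\eta\downarrow0$ along a sequence on which $\Ex v'(E)\to s\in[0,1]$. The pointwise limit
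\[
\frac{x(\gamma(x)+ps)}{r+p+\gamma(x)}=x-(r+p-ps)\,\frac{x}{r+p+\gamma(x)}
\]
is concave. Thus $x/(r+p+\gamma(x))$ is convex for every $p>0$, and so
\[
(r+p)x-\frac{(r+p)^2x}{r+p+\gamma(x)}=\frac{(r+p)\,x\gamma(x)}{r+p+\gamma(x)}
\]
is concave. Letting $p\to\infty$ shows that $x\gamma(x)$ is concave, a contradiction.
\end{proof}

Next consider two regimes with $r_1=r_2=r$, $X^1\equiv0$, $\lambda_{12}=\lambda\ge0$, $\lambda_{21}=0$ and $J_{21}=0$. Then $u:=v(\cdot,2)$ is the one-regime fixed point for $X^2$. Extend it by $u(x):=u(0)+\phi x$ for $x<0$, and put
\begin{equation}\label{eq:g0}
g_0(x):=\frac{\lambda}{r+\lambda}\Ex u(x+J_{12})-x,\qquad \overline g_0(x):=\max_{0\le y\le x}g_0(y).
\end{equation}

\begin{lemma}\label{lem:static}
In this model, $g(\cdot,1)\ge g_0$, $\overline g(\cdot,1)=\overline g_0$, and
\[
h(\cdot,1)=\frac{r+\lambda}{r+\lambda+\gamma}\,(\overline g_0-g_0).
\]
\end{lemma}

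\begin{proof}
Conditioning on the switching time gives $(r+\lambda)v(x,1)=\gamma(x)h(x,1)+\lambda\Ex u(x+J_{12})$. That is, $g(\cdot,1)=g_0+\gamma h(\cdot,1)/(r+\lambda)\ge g_0$. A maximizer of $g(\cdot,1)$ on $[0,x]$ is a zero of $h(\cdot,1)$, so $g(\cdot,1)$ and $g_0$ agree there. Hence $\overline g(\cdot,1)=\overline g_0$. Substituting into $h=\overline g-g$ gives the last formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
(i) By Lemmas~\ref{lem:G} and~\ref{lem:H}, each $(\G\Hc)^n0$ is concave in $x$ with slope at most $\phi$. The same holds for the limit $v$. So there is no dip, and $\Hc v$ has slope at most $K\phi$. Proposition~\ref{prop:dip} and Lemma~\ref{lem:ver} give $V_{b^*}=v=V$.

If $X^i$ is not a subordinator, it enters $(-\infty,0)$ immediately when started from $0$ (see Chapter VII of \cite{Bertoin96}). Hence $\underline\xi_t<0$ for all $t>0$, $\Px_i$-a.s. The function $\Hc v$ is concave and bounded below, hence non-decreasing. The description of the bracket in the proof of Lemma~\ref{lem:G} and dominated convergence now give $v'(0+,i)=\phi>1$. Thus $b_i^*>0$.

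(ii) Take $X^2$ from Lemma~\ref{lem:nonconc}, and choose $A>0$ such that $u$ is not concave on $[0,A]$. The least concave majorant of $u$ on $[0,A]$ is affine on each interval where it exceeds $u$. So there are points $0\le a<y<z\le A$ and an affine function $\ell\ge u$ on $[0,A]$ with
\[
\ell(a)=u(a),\qquad \ell(y)>u(y),\qquad \ell(z)=u(z).
\]
Let $s$ be the slope of $\ell$ minus $\delta$, and put $k(x):=u(x)-sx$. Up to a constant, $k(x)=(u-\ell)(x)+\delta x$. For small $\delta>0$, therefore,
\begin{equation}\label{eq:k}
k(y)<k(a),\qquad k(z)>\max_{[0,y]}k.
\end{equation}
Let $J_{12}=-A$ with probability $\kappa\in[0,1)$, and $J_{12}=0$ otherwise. On $[0,A]$,
\[
g_0(x)=\text{const}+\frac{\lambda(1-\kappa)}{r+\lambda}\left[u(x)-\frac{1+r/\lambda-\kappa\phi}{1-\kappa}\,x\right].
\]
We can make the last fraction equal to $s$. If $s>1$, take $\kappa=0$ and $\lambda=r/(s-1)$. If $s\le1$, fix $\lambda>r/(\phi-1)$; the fraction then runs continuously from $1+r/\lambda$ to $-\infty$ as $\kappa$ runs through $[0,1)$.

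With this choice, \eqref{eq:k} holds for $g_0$ in place of $k$. By Lemma~\ref{lem:static}, there is a dip in regime $1$. Proposition~\ref{prop:dip}(ii) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:levy}}\label{sec:levy}

In this section there is one regime, and $q:=K+r$.

\subsection{Optimality of a barrier}

Since $v=\G\Hc v$, the Markov property shows that, for $\kappa=K$, the process
\[
e^{-(r+\kappa)t}v(\tU^x_t)+\int_0^te^{-(r+\kappa)s}\left[(\kappa v+\gamma h)(\tU^x_s)\,ds-\phi\,d\tR^x_s\right]
\]
is a martingale. Integrating $e^{Kt}$ against it gives the same for $\kappa=0$. For $0\le y\le z$, define
\[
\Theta(y,z):=g(z)-g(y),\qquad \Xi(y,z):=\gamma(z)h(z)-\gamma(y)h(y)-r(z-y).
\]
Write $\Theta_t$ and $\Xi_t$ for their values at $(\tU^y_t,\tU^z_t)$. The process $L:=\tR^y-\tR^z$ is non-decreasing, and $\tU^z-\tU^y=z-y-L\ge0$. Subtract the martingales for $z$ and $y$, and integrate $e^{-(r+\kappa)t}(z-y-L_t)$ by parts. For bounded stopping times $\tau$ and $\kappa\in\{0,K\}$, we obtain
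\begin{equation}\label{eq:Theta}
\Theta(y,z)=\Ex\left[e^{-(r+\kappa)\tau}\Theta_\tau+\int_0^\tau e^{-(r+\kappa)s}\left\{(\kappa\Theta_s+\Xi_s)\,ds+(\phi-1)\,dL_s\right\}\right].
\end{equation}

The first lemma bounds the gain from an immediate decision.

\begin{lemma}\label{lem:gain}
If $\gamma\in\Gamma(0,1)$, then $h(x)\le rx/\gamma(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Both $\gamma(x)$ and $x/\gamma(x)$ are non-decreasing. Suppose that the bound fails at $x$, and let $z$ be the smallest maximizer of $h$ on $[0,x]$. Then $h(z)>rz/\gamma(z)$, $z>0$, and $h<h(z)$ on $[0,z)$. By continuity of $\gamma$, there is $z_1\in(0,z)$ with
\[
c:=\max\{h(z_1),\,rz/\gamma(z_1)\}<h(z).
\]
Choose $y<z$ with $\Theta(y,z)=-h(z)$, and let $\sigma:=\inf\{t\ge0:\Theta_t\ge-c\}$.

Whenever $\tU_t^z=z_1$, we have $\Theta_t\ge-h(z_1)\ge-c$. As there are no downward jumps, $\tU^z_t>z_1$ for $t<\sigma$. For any $y'\le z'$, monotonicity of $\gamma$ and $\overline g$ gives
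\[
\gamma(z')h(z')-\gamma(y')h(y')\ge\gamma(z')\left(h(z')-h(y')\right)\ge-\gamma(z')\Theta(y',z').
\]
Hence $\Xi_t\ge\gamma(z_1)c-rz\ge0$ for $t<\sigma$. Apply \eqref{eq:Theta} with $\kappa=0$ and $\tau=\sigma\wedge t$ to get
\[
-h(z)\ge\Ex\left[e^{-r(\sigma\wedge t)}\Theta_{\sigma\wedge t}\right]\ge-c-e^{-rt}\Ex|\Theta_t|.
\]
The last term tends to $0$, because $g$ has linear growth. This contradicts $c<h(z)$.
\end{proof}

\begin{proposition}\label{prop:uni}
Suppose that
\begin{equation}\label{eq:key}
\left(\gamma(z)-\gamma(y)\right)h(y)\le r(z-y),\quad 0\le y\le z.
\end{equation}
Then $g$ is non-decreasing on $[0,b^*]$ and non-increasing on $[b^*,\infty)$, and $V_{b^*}=V$.
\end{proposition}

\begin{proof}
Let $k(y):=\sup_{z\ge y}\Theta(y,z)$. This is a non-negative Borel function of linear growth. For $y\le z$ we have $\overline g(z)-\overline g(y)\le k(y)$, so \eqref{eq:key} gives
\[
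\Xi(y,z)\le\gamma(z)\left(h(z)-h(y)\right)\le\gamma(z)\left(k(y)-\Theta(y,z)\right).
\]
Since $\gamma\le K$ and $\Theta(y,z)\le k(y)$, it follows that
\begin{equation}\label{eq:Kk}
K\Theta(y,z)+\Xi(y,z)\le Kk(y).
\end{equation}

Fix $a\ge0$ and put $k_a(x):=(k(x)-k(a))^+\mathbf 1_{\{x\ge a\}}$. For $a\le y\le z$, let $\tau$ be the hitting time of $a$ by $\tU^y$. There are no downward jumps, so $\tU^y\ge a$ and $L=0$ up to time $\tau$. Use \eqref{eq:Theta} with $\kappa=K$ at $\tau\wedge t$, and let $t\to\infty$. By \eqref{eq:Kk},
\[
\Theta(y,z)\le\Ex\left[e^{-q\tau}k(a)+\int_0^\tau Ke^{-qs}k(\tU^y_s)\,ds\right]\le k(a)+K\G_0k_a(y).
\]
Taking the supremum over $z$ gives $k_a\le K\G_0k_a$, so $k_a=0$ by \eqref{eq:contr}. As $a$ was arbitrary, $k$ is non-increasing.

On $[0,b^*]$ we have $k=g(b^*)-g$, so $g$ is non-decreasing there. Since $k(b^*)=0$, $k$ vanishes on $[b^*,\infty)$, so $g$ is non-increasing there. Thus there is no dip, and $V_{b^*}=v$.

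It remains to check the hypothesis of Lemma~\ref{lem:ver} for $f:=\Hc v$. For $b^*\le y\le z$, \eqref{eq:Kk} gives
\[
f(z)-f(y)=q(z-y)+K\Theta(y,z)+\Xi(y,z)\le q(z-y).
\]
Let $S:=\sup_{y\le z}\{v(z)-v(y)-\phi(z-y)\}\ge0$. It is finite, because $v$ has slope at most $1$ on $[b^*,\infty)$. On $[0,b^*]$ we have $f=Kv$. Splitting an interval at $b^*$, we obtain
\begin{equation}\label{eq:S}
f(z)-f(y)-q\phi(z-y)\le KS,\quad 0\le y\le z.
\end{equation}
By \eqref{eq:G} and \eqref{eq:S},
\[
v(z)-v(y)-\phi(z-y)=\Ex\int_0^\infty e^{-qt}\left[f(\tU^z_t)-f(\tU^y_t)-q\phi(\tU_t^z-\tU_t^y)\right]dt\le\frac KqS.
\]
Hence $S=0$, and \eqref{eq:S} is the required slope bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}(i)]
If $\beta=0$, then $\gamma$ is non-increasing and \eqref{eq:key} is immediate. If $\gamma\in\Gamma(0,1)$ and $y>0$, then $\gamma(z)-\gamma(y)\le\gamma(y)(z-y)/y$, and \eqref{eq:key} follows from Lemma~\ref{lem:gain}. For $y=0$ it holds because $h(0)=0$. Now apply Proposition~\ref{prop:uni}.
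\end{proof}

\subsection{Failure of barriers}

Let $X$ be a driftless compound Poisson process whose L\'evy measure $\nu$ has finite support in $\{1,2,\dots\}$. Barrier strategies then need no injection. Integration by parts gives
\begin{equation}\label{eq:cost}
V_b(x)-x=\frac{\Ex\xi_1}{r}-rC_b(x),\qquad C_b(x):=\Ex_x\int_0^\infty e^{-rt}U^b_t\,dt,
\end{equation}
where $U^b$ is the surplus under the barrier $b$.

\begin{lemma}\label{lem:crit}
Suppose that, for some $\eta\in(0,1)$, $\gamma$ is constant on each interval $[k,k+\eta]$, $k=0,1,\dots$. If $C_\delta(\delta)<C_0(0)$ for some $\delta>0$, then there is a dip.
\end{lemma}

\begin{proof}
Suppose that there is no dip, and write $b=b^*$. Then $v=V_b$, and $g$ is non-decreasing on $[0,b]$. If $b=0$, \eqref{eq:cost} gives $g(\delta)\ge V_\delta(\delta)-\delta>V_0(0)=g(0)$, which is impossible.

So $b>0$. Take $0<x<b\wedge\eta$, and run the barrier strategy from $0$ and from $x$ with the same jumps and the same $N$. Until the lower process first pays a positive dividend, it is at an integer $k$ and the upper process is in $[k,k+\eta]$. Indeed, in this position the two share their decision times, and a decision with $k\le b$ leaves the upper process in $[k,k+\eta]$. At a decision with $k>b$, both move to $b$ and coincide afterwards.

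The processes thus stay ordered, so $C_b(x)>C_b(0)$. By \eqref{eq:cost}, $g(x)<g(0)$, a contradiction.
\end{proof}

For a bounded positive sequence $a=(a_k)_{k\ge0}$, let $Z$ be the chain on $\{0,1,\dots\}$ that jumps with $X$ and is reset from $k$ to $0$ at rate $a_k$. Let $T$ be its first reset time, and put
\[
c^a(k):=\Ex_k\int_0^\infty e^{-rt}Z_t\,dt,\quad \pi^a(k):=\int_0^\infty re^{-rt}\Px_0(Z_t=k)\,dt,\quad m^a(k):=\Ex_k\int_0^Te^{-rt}dt.
\]
A \emph{base rate} is a rate function $\gamma^0(x)=\gamma^0(0)\exp\left(\int_0^x\epsilon_0(y)\,dy/y\right)$, where $\epsilon_0$ is a real step function with values in $[\alpha,0]$ and compact support in $[1,\infty)$. We omit the superscript $a$ when $a_k=\gamma^0(k)$, and define
\[
Q:=\sum_{k\ge1}\pi(k)\gamma^0(k)m(k).
\]

\begin{lemma}\label{lem:Q}
If $0<\beta<\infty$ and $\beta Q>1$, then there is $\gamma\in\Gamma(\alpha,\beta)$ for which the model has a dip.
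\end{lemma}

\begin{proof}
Run the base chain from $k\ge1$ and from $0$ with the same jumps and the same $N$. Their difference is at least $k$ until the upper chain is reset. As $\gamma^0$ is non-increasing, the lower chain is reset at that time too, and they coincide afterwards. Hence $c(k)-c(0)\ge km(k)$. We can therefore choose $n$ such that $\epsilon_0=0$ on $[n,\infty)$ and
\begin{equation}\label{eq:Qn}
\beta Q_n>1,\qquad Q_n:=\sum_{k=1}^n\pi(k)\gamma^0(k)\frac{c(k)-c(0)}{k}.
\end{equation}

For $\delta\in(0,1)$ and $1\le k\le n$, set $\epsilon_\delta=0$ on $[k,k+\delta^2]$ and $\epsilon_\delta=\beta$ on $(k+\delta^2,k+\delta]$. Set $\epsilon_\delta=\epsilon_0$ elsewhere. Then
\[
\gamma(x):=\gamma^0(0)\exp\left(\int_0^x\epsilon_\delta(y)\,\frac{dy}y\right)
\]
belongs to $\Gamma(\alpha,\beta)$ and is constant on $[k,k+\delta^2]$ for every integer $k\ge0$. Put $a_k:=\gamma(k)$ and $a_k':=\gamma(k+\delta)$. As $\delta\downarrow0$, both sequences converge uniformly to $(\gamma^0(k))_k$. Moreover,
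\[
a_k'-a_k=\delta\beta\gamma^0(k)/k+o(\delta)\quad\text{for }1\le k\le n,\qquad a_k'=a_k\quad\text{otherwise}.
\]

For this $\gamma$ we have $C_0(0)=c^a(0)$ and $C_\delta(\delta)=\delta/r+c^{a'}(0)$. If $\mathcal L'$ is the generator of the chain with rates $a'$, then
\[
(r-\mathcal L')c^a(k)=k+(a'_k-a_k)\left(c^a(k)-c^a(0)\right).
\]
Since $c^a$ has linear growth, Dynkin's formula gives
\[
r\left(C_\delta(\delta)-C_0(0)\right)=\delta-\sum_{k=1}^n\pi^{a'}(k)(a_k'-a_k)\left(c^a(k)-c^a(0)\right).
\]
Under the common construction, both chains agree with the base chain on any bounded time interval with probability tending to one, and all are bounded by $Z_0+\xi_t$. So $\pi^{a'}(k)\to\pi(k)$ and $c^a(k)\to c(k)$. The right-hand side is therefore $\delta(1-\beta Q_n)+o(\delta)$, which is negative for small $\delta$ by \eqref{eq:Qn}. Lemma~\ref{lem:crit} applies.
\end{proof}

The next lemma shows that an arbitrarily small negative elasticity allows $Q$ to be arbitrarily large.

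\begin{lemma}\label{lem:scales}
If $\alpha<0$, then $Q$ is unbounded over the choices of $\nu$ and the base rate.
\end{lemma}

\begin{proof}
Fix $n\ge1$ and put $p_j:=r2^{n-j}$ for $1\le j\le n$, so that
\begin{equation}\label{eq:p}
r+\sum_{i>j}p_i=p_j.
\end{equation}
For an integer $M\ge2$, let $X$ have jumps of size $M^{2j}$ at rate $p_j$; call these jumps of type $j$. Let $\gamma^0=p_j$ on $[M^{2j},M^{2j+1}]$. Interpolate between these intervals by power functions, and extend by constants at both ends. The elasticity is $0$ or $-\log2/\log M$, so $\gamma^0$ is a base rate for large $M$.

Start $Z$ at $0$. Its \emph{level} is the largest type of a jump since the last reset, or $0$ if there is none. As long as $X$ has made at most $M$ jumps, level $j\ge1$ implies $Z\in[M^{2j},M^{2j+1}]$. Up to that time, the level thus coincides with the chain on $\{0,\dots,n\}$ that moves from $i$ to $j>i$ at rate $p_j$, and from $j$ to $0$ at rate $p_j$.

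Let $\widehat\pi_j$ and $\widehat m_j$ be the analogues of $\pi$ and $m$ for this finite chain. With $T(t)$ the first reset after $t$, the Markov property gives
\[
Q=\Ex_0\int_0^\infty re^{-rt}\mathbf 1_{\{Z_t\ge1\}}\gamma^0(Z_t)\int_t^{T(t)}e^{-r(s-t)}ds\,dt.
\]
Use the same jump times, types and $N$ for all $M$. Dominated convergence shows that $Q\to\sum_{j=1}^n\widehat\pi_jp_j\widehat m_j$ as $M\to\infty$.

By \eqref{eq:p}, the exit rate from $j\ge1$ plus $r$ equals $2p_j$. The forward and backward equations therefore read
\[
2p_j\widehat\pi_j=p_j\sum_{i<j}\widehat\pi_i,\qquad 2p_j\widehat m_j=1+\sum_{i>j}p_i\widehat m_i,\qquad 1\le j\le n.
\]
Together with $\sum_{i=0}^n\widehat\pi_i=1$, they give
\[
\widehat\pi_j=\tfrac13\left(\tfrac23\right)^{n-j},\qquad p_j\widehat m_j=\tfrac12\left(\tfrac32\right)^{n-j}.
\]
Each scale contributes $1/6$, so $Q\to n/6$. Since $n$ is arbitrary, the lemma follows.
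\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}(ii)]
The classes increase with $\beta$, so we may assume $\beta<\infty$. Suppose that $\beta>1$. Take a constant base rate $\gamma_0$ and unit jumps at rate $p$. Then
\[
Q=\frac{\gamma_0}{r+\gamma_0}\cdot\frac{p}{r+\gamma_0+p},
\]
which exceeds $1/\beta$ when first $\gamma_0$ and then $p$ are large. If instead $\alpha<0<\beta$, Lemma~\ref{lem:scales} gives $Q>1/\beta$. In both cases Lemma~\ref{lem:Q} produces a dip, and Proposition~\ref{prop:dip}(ii) completes the proof.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

Fix $r>0$, $\phi>1$, $A>0$ and $\gamma_0>0$, and consider
\begin{equation}\label{eq:affine}
\gamma(x)=\gamma_0+\gamma_1(x\wedge A),\qquad 0<\gamma_1\le r/A.
\end{equation}
This rate can be arbitrarily close to a constant. It belongs to $\Gamma(0,1)$, so a barrier is optimal for every SPLP with finite mean. With a second regime, the optimal strategy can instead pay down to many different levels, which we may prescribe approximately.

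\begin{proposition}\label{prop:bands}
Let $\gamma$ be given by \eqref{eq:affine}, let $0=a_0<a_1<\dots<a_n\le A$ with $n\ge1$, and let $0<\eta<\frac12\min_k(a_k-a_{k-1})$. There is a standard two-regime model, with $r_1=r_2=r$ and with $X^1,X^2$ driftless Brownian motions, in which $V=v$ and the no-dividend set
\[
\{x\ge0:\ \M V(x,1)=V(x,1)\}
\]
is contained in $\bigcup_{k=0}^n(a_k-\eta,a_k+\eta)$ and meets each of these intervals.
\end{proposition}

\begin{proof}
We first show that $V=v$ in every model with this $\gamma$ and common discount rate $r$. Let $f$ be non-decreasing with slope at most $\phi$. Then $\M f$ has the same properties, and $0\le(\M f-f)(y)\le y$. For $y\le z$,
\begin{align*}
\Hc f(z)-\Hc f(y)={}&(K-\gamma(z))\left(f(z)-f(y)\right)+\gamma(z)\left(\M f(z)-\M f(y)\right)\\
&+(\gamma(z)-\gamma(y))(\M f-f)(y).
\end{align*}
The last term lies in $[0,\gamma_1A(z-y)]$. Hence $\Hc f$ is non-decreasing with slope at most $K\phi+r$. By Lemma~\ref{lem:G} and iteration, this applies to $f=v$, and Lemma~\ref{lem:ver} gives $V=v$.

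Now take the model of Lemma~\ref{lem:static} with $X^2\equiv0$. The case $\lambda=0$ of that lemma shows that
\[
u(x)=\frac{x\gamma(x)}{r+\gamma(x)}=x-\frac{rx}{r+\gamma(x)},\quad x\ge0.
\]
This function is strictly convex on $[0,A]$, and its one-sided derivatives on $(0,\infty)$ are less than $1$. Recall that $u(x)=\phi x$ for $x<0$. Let $s_{kj}$ be the mean slope of $u(\cdot-a_j)$ on $[a_{k-1},a_k]$. Then $s_{kj}=\phi$ for $k\le j$, while for $k>j$ it is less than $1$ and strictly increasing in $k$. Put $w_0:=1$ and
\[
w_k:=\frac{\sum_{j<k}w_j(s_{k+1,j}-s_{kj})}{\phi-s_{k+1,k}}>0,\quad 1\le k\le n-1.
\]
For any $w_n>0$, the sum $s:=\sum_{j=0}^nw_js_{kj}$ is then the same for all $1\le k\le n$. Since $\phi>1$, we can take $w_n$ so large that $W:=\sum_jw_j<s$.

For small $\delta\ge0$, define $\lambda$ and $J_{12}$ by
\[
\frac{\lambda}{r+\lambda}=\frac{(1+\delta)W}{s},\qquad \Px(J_{12}=-a_j)=\frac{w_j}{W}.
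\]
The function $g_0$ in \eqref{eq:g0} satisfies $g_0(a_k)=g_0(0)+\delta a_k$. It is strictly convex on each $[a_{k-1},a_k]$ and strictly decreasing on $[a_n,\infty)$.

Let $F$ be the set of $x\ge0$ at distance at least $\eta$ from all the $a_k$. For $\delta=0$ we have $g_0<g_0(0)$ on $F$. By compactness and monotonicity beyond $a_n$, this remains true for some $\delta>0$, which we fix. Lemma~\ref{lem:static} now gives
\begin{equation}\label{eq:bands}
h(\cdot,1)>0\text{ on }F,\qquad g(a_k,1)>\overline g(a_k-\eta,1),\quad 1\le k\le n.
\end{equation}

In every $\varepsilon$-perturbation, \eqref{eq:bounds} gives $h(x,1)\ge(1-\varrho)x-2C$, which is positive outside a fixed compact set. By Lemma~\ref{lem:stab}, \eqref{eq:bands} therefore holds in the $\varepsilon$-perturbation for small $\varepsilon$. In that model, a maximizer of $g(\cdot,1)$ on $[0,a_k]$ lies in $(a_k-\eta,a_k]$ and is a zero of $h(\cdot,1)$. Since also $h(0,1)=0$, the proof is complete.
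\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:ver} and~\ref{lem:stab}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ver}]
Put $f:=\Hc v$. By Lemma~\ref{lem:G}, $v$ has slope at most $\phi$. Let $(D,R)$ be admissible and write $T=T_1$. We claim that
\begin{equation}\label{eq:jump}
\Delta D_T-\phi\Delta R_T+v(U_T,Y_T)\le v(U_{T-},Y_T)+\mathbf 1_{\{\theta_1\le\gamma(U_{T-})\}}h(U_{T-},Y_T).
\end{equation}
If $\Delta D_T\le\Delta R_T$, this follows from the slope bound on $v$. Otherwise $T$ is a decision time. The left-hand side is then at most $\Delta D_T-\Delta R_T+v(U_T,Y_T)\le\M v(U_{T-},Y_T)$, which proves the claim.

Integration by parts gives $\int_{[0,T)}e^{-\Lambda_t}dR_t=e^{-\Lambda_T}R_{T-}+\int_0^Tr_{Y_t}e^{-\Lambda_t}R_t\,dt$. Combining this with \eqref{eq:jump} and the compensation formula for $N$, we get
\begin{align*}
&\Ex_{x,i}\left[\int_{[0,T]}e^{-\Lambda_t}d(D_t-\phi R_t)+e^{-\Lambda_T}v(U_T,Y_T)\right]\\
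&\qquad\le\Ex_{x,i}\int_0^Te^{-\Lambda_t}\left[f(x+\xi_t+R_t,Y_t)-\phi(K+r_{Y_t})R_t\right]dt.
\end{align*}
All terms are integrable by admissibility and linear growth. By hypothesis, the last bracket is non-increasing in $R_t$. Also $R_t\ge\tR^x_t$ for $t<T$, since $U\ge0$ and $R$ is non-decreasing. The right-hand side is therefore at most $\G f(x,i)=v(x,i)$.

Repeating the argument conditionally on each $(T_k,T_{k+1}]$ yields
\[
\Ex_{x,i}\left[\int_{[0,T_n]}e^{-\Lambda_t}d(D_t-\phi R_t)+e^{-\Lambda_{T_n}}v(U_{T_n},Y_{T_n})\right]\le v(x,i).
\]
Since $v\ge-C$, letting $n\to\infty$ gives $V\le v$. The reverse inequality is in Lemma~\ref{lem:fix}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Construct all the models from the same $X^i$ and $B$. Obtain their switches by thinning candidate transitions of rates $\lambda_{ij}+1$, each carrying its own copy of $J_{ij}$. Almost surely, for each $t$, we then have $Y^\varepsilon=Y$ on $[0,t]$ for small $\varepsilon$, and $\xi^\varepsilon\to\xi$ uniformly on $[0,t]$.

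If there are $n_t$ candidates up to time $t$, with jumps $J^{(k)}$, then for all $\varepsilon\in[0,1]$,
\[
\sup_{s\le t}|\xi^\varepsilon_s|\le2(n_t+1)\sum_{i\in I}\sup_{s\le t}|X^i_s-X_0^i|+\sup_{s\le t}|B_s|+\sum_{k\le n_t}\left(|J^{(k)}|+1\right).
\]
The right-hand side has mean $O(1+t^2)$. So $m_0$, $C$ and $\varrho$ can be chosen uniformly in $\varepsilon$.

Suppose that continuous functions $f^\varepsilon$ with $|f^\varepsilon|\le w$ converge locally uniformly to $f$. Then $\Hc f^\varepsilon\to\Hc f$ locally uniformly. For $x_\varepsilon\to x$, dominated convergence in \eqref{eq:G} gives $\G^\varepsilon\Hc f^\varepsilon(x_\varepsilon,i)\to\G\Hc f(x,i)$. Hence this convergence is locally uniform as well. By induction, $(\G^\varepsilon\Hc)^n0\to(\G\Hc)^n0$ locally uniformly for every $n$. The uniform error bound in \eqref{eq:bounds} finishes the proof.
\end{proof}

\end{document}
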